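# Affine Approximation by Deleting One Equation at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanuttini showed that, for a Boolean relation given as a list of vectors, affine structure can be identified and an affine least upper bound computed in polynomial time, and an affine greatest lower bound with the most models can be computed in subexponential time. He also showed that affine formulas are PAC-learnable from positive examples. We derive all four results from one rule, which deletes an equation from a formula and doubles its set of models. The proofs are self-contained and use no bases, independence tests or theorems of linear algebra. The time bounds meet or improve the original ones. Our learner uses one more example than originally stated, and we show that the original count fails for one variable.

## 1 INTRODUCTION

An affine formula is a system of linear equations modulo 2. These formulas form one of Schaefer's tractable classes [9], and Zanuttini [12] proposed them as a target language for knowledge approximation in the sense of Selman and Kautz [10]. His main result is that they are easy to acquire from a relation $R\subseteq\{0,1\}^n$. It has four parts, Propositions 5–8 of [12]:

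- Deciding whether $R$ is affine, and describing it if so, takes time $O(|R|n^3+n^4)$.
- The affine least upper bound of $R$ is unique up to equivalence and computable in the same time.
- An affine greatest lower bound with the most models is computable in time $O(|R|n(\log\log|R|)2^{(\log|R|)^2})$.
- Affine formulas are PAC-learnable from positive examples, with one-sided error.

The proof in [12] translates $R$ to the origin and extracts a basis. It completes this to a basis of the whole space, solves one linear system for each output equation, and translates back. It rests on four auxiliary propositions, which in turn use textbook results on dimension and echelon forms.

Among later works, Henshall et al. [6] compute the upper bound on binary decision diagrams. Jimenez et al. [7, Proposition 8] use translation and a maximal independent subset in a related learning problem. Bernasconi et al. [2] find a largest vector space inside a given set, by a branching algorithm analysed through a recurrence.

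We work with the formula alone. When a vector violates some equations, we add one of these to the other violated ones and delete it. One short computation shows that this gives the least affine relation containing the old models and the new vector, and that the number of models doubles. The computation replaces all four auxiliary propositions, the linear algebra behind them, and the conversions between formulas and vector spaces.

The ingredients are not new. The rule is a pivoting step, of the kind used to update null spaces in ABS methods [1], and Karr [8] computes affine hulls on systems of equations. Bernasconi et al. grow vector spaces by doubling. Learning by the least consistent concept is the closure algorithm, studied by Helmbold, Sloan and Warmuth [4, 5]. Treating deletions as successful trials is Valiant's idea [11], which [12] also adapts. Our contribution is the short derivation of the whole result from this one step.

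Section 2 proves the rule. Sections 3 and 4.1 obtain identification and the upper bound in time $O(|R|n^2)$. Section 4.2 obtains the lower bound in time $O(|R|n\,2^{(\log|R|)^2})$. Section 5 treats learning and corrects the number of examples stated in [12] by one. An appendix, which the four results do not need, lowers the leading term in the exponent for the lower bound to $(\log|R|)^2/4$.

## 2 PRELIMINARIES AND TECHNICAL TOOLS

Let $n\ge1$. We write $\oplus$ for addition modulo 2, taken componentwise on vectors, and $\log$ for the logarithm to base 2. A *linear equation* has the form $g(x)=0$, where $g(x)=c\oplus\bigoplus_{i\in I}x_i$ and $c\in\{0,1\}$; we identify the equation with $g$. An *affine formula* is a conjunction of linear equations. It *describes* its set of models, and such a set is an *affine relation*.

Input relations are lists without repetition. We assume them nonempty, since $(x_1=0)\wedge(x_1=1)$ describes the empty relation. Operations on indices and counters have unit cost.

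The only algebraic fact we need is immediate from the form of $g$:
$$g(x\oplus y\oplus z)=g(x)\oplus g(y)\oplus g(z).\tag{1}$$
In particular, an affine relation containing $x,y,z$ contains $x\oplus y\oplus z$.

Suppose that $m$ is not a model of $\phi$. To *update $\phi$ by $m$*:

> Choose an equation $f$ of $\phi$ violated by $m$, add it to every other equation violated by $m$, and delete it.

**Proposition 1 (doubling)** *Let $\phi$ describe $A\ne\emptyset$, and let $m\notin A$. The updated formula describes the least affine relation containing $A$ and $m$, and it has $2|A|$ models.*

*Proof.* Pick $a\in A$ and put $d=a\oplus m$. By (1), every equation $g$ of $\phi$ satisfies $g(x\oplus d)=g(x)\oplus g(m)$. In particular, $f$ is $0$ on $A$ and $1$ on $A\oplus d$. The update replaces each $g$ by
$$g(x)\oplus g(m)f(x)=\begin{cases}g(x)&\text{if }f(x)=0,\\ g(x\oplus d)&\text{if }f(x)=1.\end{cases}$$
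(For $g=f$ this is identically zero, which accounts for the deletion.) So the new models with $f(x)=0$ form $A$, and those with $f(x)=1$ form $A\oplus d$. There are $2|A|$ of them, including $m=a\oplus d$. By (1), any affine relation containing $A$ and $m$ also contains $A\oplus a\oplus m=A\oplus d$. □

Now let $S$ be a nonempty list of vectors, with first vector $a$. To *scan* $S$, start from the formula $\bigwedge_{i=1}^n(x_i=a[i])$ and read the remaining vectors in turn, updating by each one that is not a model of the current formula.

**Proposition 2 (scan)** *The scan returns a formula describing the least affine relation $\langle S\rangle$ containing $S$. If it makes $k$ updates, this formula has $n-k$ equations and $2^k$ models, and the scan takes time $O(n(k+1))\subseteq O(n^2)$ per vector.*

*Proof.* The initial formula has $n$ equations and describes $\{a\}$, so everything but the running time follows from Proposition 1 by induction.

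Say that each equation *owns* the variable it contained at the start. Only an equation being deleted is ever added to another. Hence a surviving equation involves only its own variable and those owned by deleted equations, at most $k+1$ in all. With equations stored as sorted lists, each evaluation or addition costs $O(k+1)$, and each vector needs at most $n$ of each. □

**Example 1** *We scan the relation $R=\{00011,01101,10000,11110,11111\}$ of [12, Example 2], always deleting the first violated equation.*

| Vector read | Equations afterwards | Models |
|---|---|---|
| 00011 | $x_1=0,\ x_2=0,\ x_3=0,\ x_4=1,\ x_5=1$ | 1 |
| 01101 | $x_1=0,\ x_2\oplus x_3=0,\ x_2\oplus x_4=1,\ x_5=1$ | 2 |
| 10000 | $x_2\oplus x_3=0,\ x_1\oplus x_2\oplus x_4=1,\ x_1\oplus x_5=1$ | 4 |
| 11110 | unchanged | 4 |
| 11111 | $x_2\oplus x_3=0,\ x_1\oplus x_2\oplus x_4=1$ | 8 |

## 3 IDENTIFICATION

The identification problem [3] asks for an affine formula describing $R$, or a report that none exists. We scan $R$ and compare $|R|$ with $2^k$, where $k$ is the number of updates.

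**Proposition 3 (identification)** *One can decide whether $R\subseteq\{0,1\}^n$ is affine, and describe it if so, in time $O(|R|n^2)$.*

*Proof.* The relation $R$ is affine exactly when $R=\langle R\rangle$. Since $R\subseteq\langle R\rangle$, this holds exactly when $|R|=2^k$, and the scan has then described $R$. □

## 4 APPROXIMATION

Following [10], an affine *least upper bound* (LUB) of $R$ is a formula describing an inclusion-minimal affine superset of $R$. An affine *greatest lower bound* (GLB) is a formula describing an inclusion-maximal affine subset of $R$.

### 4.1 Affine LUBs

Here the scan is the entire algorithm.

**Proposition 4 (LUB)** *Every $R\subseteq\{0,1\}^n$ has exactly one affine LUB up to equivalence. One with at most $n$ equations can be computed in time $O(|R|n^2)$.*

*Proof.* Every affine superset of $R$ contains $\langle R\rangle$, so $\langle R\rangle$ is the only minimal one. Proposition 2 gives the formula and the time bound. □

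### 4.2 Affine GLBs

An affine subset of greatest cardinality is inclusion-maximal, so it is enough to describe one of these. Put $N=|R|$ and $s=\lfloor\log N\rfloor+1$, and note that $s\le N<2^s$.

Scan every nonempty $S\subseteq R$ with $|S|\le s$. If the scan makes $k$ updates, retain its formula when exactly $2^k$ vectors of $R$ satisfy it, that is, when $\langle S\rangle\subseteq R$. Return a retained formula with the greatest $k$.

**Proposition 5 (maximum GLB)** *An affine GLB of $R\subseteq\{0,1\}^n$ with the most models can be computed in time $O(|R|n\,2^{(\log|R|)^2})$.*

*Proof.* Let $A\subseteq R$ be nonempty and affine. A scan of $A$ makes $\log|A|\le s-1$ updates. Its first vector and the vectors causing updates form a set $S$ with $|S|\le s$ and $\langle S\rangle=A$. So some retained formula describes $A$, and the algorithm is correct.

Each set costs $O(Nns)$, since its equations have at most $s$ variables. There are at most $\sum_{j=1}^sN^j/j!\le sN^s/s!$ sets. Up to a constant factor, the total time is therefore at most
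$$Nn\cdot N^{s-1}\cdot\frac{Ns^2}{s!}\ \le\ Nn\cdot2^{(\log N)^2}\cdot\frac{2^ss^2}{s!},$$
and the last fraction is bounded. □

**Example 2 (continued)** *The third line of Example 1 gives a maximum GLB, with four models. No affine subset of $R$ containing $11111$ has more than two vectors. Thus a search through one fixed vector, as written in [12], has to be repeated for every choice of that vector. The search above covers all choices.*

## 5 PAC-LEARNING

We use the version of Valiant's model [11] adopted in [12]. The learner receives a parameter $\varepsilon>1$ and independent examples from an unknown distribution $D$ on an unknown affine relation $R\subseteq\{0,1\}^n$. It must output an affine formula whose models all lie in $R$. The *error* of this formula is the $D$-probability of the vectors it rejects. Writing $\delta=1/\varepsilon$, we require error at most $\delta$ with probability at least $1-\delta$.

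Let $B(t,r)$ be the probability of fewer than $r$ successes in $t$ independent trials, each with success probability $\delta$. Valiant's function $L(\varepsilon,n)$ is the least $t$ with $B(t,n)\le\delta$.

The learner scans its examples. The first supplies the initial formula, and $L(\varepsilon,n)$ further examples suffice.

**Proposition 6 (PAC-learning)** *Affine formulas on $n$ variables are PAC-learnable with one-sided error, in time $O(n^2)$ per example, from*
$$L(\varepsilon,n)+1\ \le\ 2\varepsilon(n+\ln\varepsilon)$$
*positive examples.*

*Proof.* By Proposition 2, the time bound holds and the models always lie in $R$. We claim that if the current formula has $r$ equations, then the error after $t$ further examples exceeds $\delta$ with probability at most $B(t,r)$.

Let $p$ be the current error. If $p\le\delta$, the claim holds because the error never increases. Otherwise $r\ge1$, and we use induction on $t$, starting from $B(0,r)=1$. The next example deletes an equation with probability $p$, and otherwise changes nothing. So the probability in question is at most
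$$pB(t-1,r-1)+(1-p)B(t-1,r)\ \le\ \delta B(t-1,r-1)+(1-\delta)B(t-1,r)\ =\ B(t,r),$$
since $p>\delta$ and $B$ is nondecreasing in $r$. Taking $r=n$ and $t=L(\varepsilon,n)$ proves correctness.

For the numerical bound, let $X$ count the successes in $t=\lceil2\varepsilon(n-1+\ln\varepsilon)\rceil$ trials. Markov's inequality gives
$$B(t,n)\le2^{n-1}\,\mathbb E[2^{-X}]=2^{n-1}(1-\delta/2)^t\le e^{\,n-1-\delta t/2}\le\delta.$$
Hence $L(\varepsilon,n)+1\le t+1\le2\varepsilon(n+\ln\varepsilon)$. □

The bound $2\varepsilon(n+\ln\varepsilon)$ is the one quoted in [12]. However, Proposition 8 there states the exact count as $L(\varepsilon,n)$. Its proof counts the first example as a trial, although that example is translated to zero and cannot be a success.

The count $L(\varepsilon,n)$ is in fact false in general, for every learner. Take $n=1$ and $\varepsilon=5/2$, so that $L(\varepsilon,n)=2$, and let $D$ be uniform on $R=\{0,1\}$. With probability $1/2>\delta$, both examples have the same value $a$. The target could then be $\{a\}$, so the learner must reject the other value, and its error is at least $1/2>\delta$. We make no claim that the extra example is necessary for $n\ge2$.

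Finally, [12] also considers partial examples on $n'\ge n$ variables, all of whose completions satisfy the target. For such an example, scan the completion by zeros, and then each completion that sets exactly one undefined variable to 1. By (1), every completion is then a model. If some completion was rejected beforehand, at least one equation has been deleted. The same proof therefore applies with $n'$ in place of $n$.

## 6 CONCLUSION

Each acquisition result of [12] reflects a property of one update. The update is the least possible enlargement, which gives the LUB. It doubles the number of models, which gives identification and confines the search for a GLB to sets of logarithmic size. It deletes one of $n$ equations, which gives PAC-learning. Proposition 1 is the only algebraic argument required.

## APPENDIX

Bernasconi et al. [2] bound the search for a largest vector space in a set of $N$ Boolean vectors with leading exponent $(\log N)^2/2$, and note that their method extends to affine subsets. The double counting familiar from Gaussian binomial coefficients halves this exponent. The gain comes from the count, which could equally be combined with their enumeration algorithm.

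**Proposition 7** *Let $R\subseteq\{0,1\}^n$ have $N\ge2$ vectors. An affine GLB of $R$ with the most models can be computed in time $n\,2^{(\log N)^2/4+O(\log N)}$ and polynomial space.*

*Proof.* For a sequence $(m_0,\dots,m_k)$ in $R$, write $A_j=\langle m_0,\dots,m_j\rangle$ and $A_{-1}=\emptyset$. By Proposition 2, a nonempty affine $A\subseteq R$ has $2^k$ vectors for some $k\le\log N$, and any successive choices $m_j\in A\setminus A_{j-1}$ give $A_k=A$. There are $2^k$ choices for $m_0$ and at least $2^{k-1}$ for each later vector. So at least $2^{k^2}$ sequences generate $A$, and the number of affine subsets of size $2^k$ is at most
$$N^{k+1}/2^{k^2}=N\,2^{k(\log N-k)}\le N\,2^{(\log N)^2/4}.$$

Order $R$, and call a sequence *greedy* if $A_k\subseteq R$ and $m_j=\min(A_k\setminus A_{j-1})$ for every $j$. Each nonempty affine subset of $R$ has exactly one greedy sequence, and nonempty prefixes of greedy sequences are greedy. A depth-first search through greedy sequences therefore visits each such subset once, in polynomial space.

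At each node, try all $N$ extensions. To test one, scan it and evaluate each intermediate formula on $R$. This gives the sets $A_j\cap R$ and the sizes $|A_j|$, which decide whether the sequence is greedy. Each node thus costs $nN^{O(1)}$. Return the formula of a deepest node. Summing the count above over $k\le\log N$ gives the time bound. □
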